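# Identifiable Dependent Components under Nonlinear Mixing from n+2 Unpaired Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Many models of multi-environment data assume that each environment shifts or rescales a latent vector, which an unknown decoder then maps to the observation. Existing identifiability results for these models need Gaussian latents, independent latents, a linear decoder, or paired samples. We remove all four requirements. For a generic base density on $\mathbb R^n$, with no restriction on its dependence structure, $n+2$ generic environments identify the latent vector under any smooth invertible decoder. Shifts identify it up to an affine map, and rescalings identify each component. For shifts we characterize the identifiable designs, and $n+2$ is the exact threshold. These results follow from a uniqueness theorem for transport maps: $n+1$ commuting diffeomorphisms that act freely are determined by their effect on one generic density. The theorem extends to torsion-free amenable groups and, with one more environment, to competing maps that are only measurable.

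## 1 Introduction

A basic question about data collected under several conditions is whether the distributions alone reveal how the conditions act on each unit. A cell is destroyed when it is measured, so it is never seen both with and without a drug. Knowing the unit-level effect would let us predict counterfactuals and untested combinations of treatments. The obstacle is that two distributions are connected by many transport maps.

A widely used response is to assume that the conditions act simply in a latent space. In environment $e$ we observe

$$X^e=f(g_e(Z)),\qquad Z\sim\mu, \tag{1}$$

where $g_e$ is a shift or a coordinatewise rescaling, and $f$, $\mu$ and the $g_e$ are unknown. Latent shifts underlie standard models of single-cell perturbations (Lotfollahi et al., 2019, 2023).

The theory of (1) covers several special cases. Von Kügelgen et al. (2025) treat shifts of a Gaussian base. Kong et al. (2022) treat independent components. Ahuja et al. (2022) observe the same unit before and after a shift. Xu et al. (2026) allow dependent components under rescaling, with a linear decoder. To our knowledge it has been open whether finitely many unpaired environments identify (1) when the decoder is nonlinear and the base is unknown and dependent. We show that they do, for generic bases.

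Our first contribution is a uniqueness theorem that involves no decoder. It says that the algebraic relations among the transport maps, such as commutativity, remove their ambiguity once there are more maps than dimensions.

Our second contribution is the identifiability of (1) from $n+2$ environments, for shifts, rescalings and their combination. The competing model may have any smooth invertible decoder and any base. The count is optimal for shifts, and within two of optimal in the other cases.

## 2 Identifiable transport between environments

This section states the uniqueness theorem. The proofs are in Appendices A and C.

### 2.1 Model definition

Throughout, smooth means $C^\infty$, diffeomorphisms are smooth, and null refers to Lebesgue measure. We identify a measure with its density and write $\psi_\#\mu$ for a pushforward.

Let $\Gamma$ be a group generated by $g_1,\dots,g_m$. Let $T$ be an action of $\Gamma$ on $\mathbb R^n$, that is, a family of bijections with $T_{gh}=T_g\circ T_h$. Given a smooth positive probability density $\mu$, we observe the $m+1$ distributions

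$$P_0=\mu,\qquad P_e=(T_{g_e})_\#\mu\quad(1\le e\le m).$$

A *competitor* is an action $S$ of $\Gamma$ with $(S_{g_e})_\#\mu=P_e$ for all $e$. The main example is $\Gamma=\mathbb Z^m$. There, a competitor is any family of $m$ commuting bijections that carry $P_0$ to $P_1,\dots,P_m$.

### 2.2 Identifiability

Some densities must be excluded. If $\mu$ is even and the $T_{g_e}$ are commuting linear maps, then the maps $-T_{g_e}$ also commute and give the same distributions. We exclude a null set in the following sense, which is a form of prevalence (Hunt et al., 1992).

**Definition 1 (Generic density).** For a smooth positive density $\mu_0$ and a polynomial $\theta$, let

$$\mu_\theta(z)\propto\mu_0(z)\exp\big(e^{-|z|^2}\theta(z)\big).$$

A property holds for *generic* $\mu$ if there is $L_0$ such that, for every $\mu_0$ and every $L\ge L_0$, it holds for $\mu_\theta$ for almost every polynomial $\theta$ of degree at most $L$.

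Thus an arbitrarily small random perturbation of any smooth positive density has the property with probability one.

**Theorem 1.** *Assume:*

1. *The group $\Gamma$ is torsion-free and amenable, and $1,g_1,\dots,g_m$ are distinct.*
2. *Each $T_g$ is a diffeomorphism, and its set of fixed points is null for $g\ne1$.*

*Then the following hold for generic $\mu$.*

*(a) If $m\ge n+1$, every competitor consisting of diffeomorphisms equals $T$.*

*(b) If $m\ge n+2$, every competitor consisting of Borel bijections equals $T$ almost everywhere.*

Abelian and solvable groups are amenable. The exceptional densities depend on $T$ but not on the competitor, which need not satisfy assumption 2. Since the whole action is identified, so are the counterfactual map and the distribution for every untested combination $g\in\Gamma$.

**Intuition behind the threshold.** Place the unknown map $S_g$ at each site $g$ of $\mathbb Z^m$. Each site then carries $n$ unknown functions. Each edge gives one equation between densities, and there are $m$ edges per site. On a large region with a small boundary, the system is overdetermined when $m>n$. The difficulty is that equations can be redundant, as they are for the true solution. The proof shows that only the true solution has enough redundancy.

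### 2.3 Sharpness

The bound in Theorem 1(a) cannot be lowered in any dimension.

**Proposition 1.** *For every $n$, take $m=n$, $\Gamma=\mathbb Z$ and $g_e=e$. There are an action $T$ by translations satisfying assumption 2 and a density $\mu_0$ such that, for every degree $L$ and all sufficiently small $\theta$, the density $\mu_\theta$ admits a smooth competitor $S\ne T$.*

Some relations among the generators are also needed. If $\Gamma$ is free on $g_1,\dots,g_m$, each $T_{g_e}$ can be composed with its own $\mu$-preserving map, however large $m$ is.

## 3 Dependent components under nonlinear mixing

We now return to the latent variable model.

**Model definition.** In (1), the decoder $f$ is a diffeomorphism from $\mathbb R^n$ onto an observation manifold $\mathcal X$, and $\mu$ is a smooth positive density. The maps $g_0=\mathrm{id},g_1,\dots,g_m$ are distinct and all have one of the following forms:

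$$g_e(z)=z+a_e,\qquad g_e(z)=D_ez,\qquad g_e(z)=D_ez+a_e .$$

We call these the *shift*, *scale* and *location–scale* models. Each $D_e$ is diagonal with positive entries, and $\log D_e\in\mathbb R^n$ is the vector of their logarithms.

A *competing model* $(f',\mu',g'_e)$ gives the same law of $X^e$ for every $e$. Its decoder is any diffeomorphism onto $\mathcal X$, and its base is any distribution. Its maps $g'_e$ have the same form as the true ones, with arbitrary parameters and with negative scales allowed. Taking $g_0=g'_0=\mathrm{id}$ only fixes a reference environment.

**Definition 2 (Weak and strong identifiability).** The model is *weakly identifiable* if $\varphi=f'^{-1}\circ f$ is affine for every competing model. It is *strongly identifiable* if, in addition, the linear part of $\varphi$ is always a scaled permutation.

Weak identifiability is the best possible for shifts, because every invertible affine map conjugates shifts to shifts.

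**Theorem 2.** *Fix $g_1,\dots,g_m$. For generic $\mu$ and every decoder $f$:*

1. *The shift model is weakly identifiable if the $a_e$ generate a dense subgroup of $\mathbb R^n$.*
2. *The scale model is strongly identifiable if the $\log D_e$ generate a dense subgroup of $\mathbb R^n$.*
3. *The location–scale model is strongly identifiable if the $\log D_e$ generate a dense subgroup and the $2nm$ parameters of the $g_e$ are algebraically independent over $\mathbb Q$.*

*In each case every competing model has the correct counterfactual maps: $f'g'_ef'^{-1}=fg_ef^{-1}$. When $m\ge n+1$, the conditions hold for almost every choice of $g_1,\dots,g_m$.*

Theorem 1(b) also covers nonsmooth decoders, such as invertible piecewise linear networks. For almost every choice of $m\ge n+2$ maps and generic $\mu$, the counterfactual maps are identified almost everywhere even if $f$ and $f'$ are only Borel bijections onto $\mathcal X$.

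The converse results need no genericity.

**Theorem 3.** *For every smooth positive $\mu$ and every decoder $f$:*

1. *The shift model is not weakly identifiable if the subgroup generated by the $a_e$ is not dense. This includes every design with $m\le n$.*
2. *None of the three models is weakly identifiable if $m\le n-2$.*

So, for a generic base, the shift model is identifiable exactly when the shifts generate a dense subgroup, and the least number of environments is $n+2$. For the other two models, the least number lies between $n$ and $n+2$.

## 4 Relation to previous work on identifiability

The closest results concern model (1) itself. Von Kügelgen et al. (2025) prove affine identifiability for shifts under nonlinear mixing when the true and fitted bases are Gaussian. Theorem 2 allows a generic true base and any fitted base. Theorem 3 shows the price: shifts that merely span $\mathbb R^n$ are no longer enough.

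Xu et al. (2026) identify dependent components in the scale model under linear mixing. Their variability condition involves $\binom{n+3}{4}$ domains, a number they describe as sufficient but not necessary. We use $n+2$ domains and allow nonlinear mixing. Our genericity assumption means that we do not recover these two results for a prescribed base, such as an exact Gaussian.

Other theories restrict the latent densities. Nonlinear ICA uses independent components and a variability condition on $2n+1$ environments (Hyvärinen et al., 2019; Kong et al., 2022). Zhang et al. (2024) use $2n+|\mathcal M|+1$ environments, where $|\mathcal M|$ counts the edges of the latent Markov network, and their constraints come from its missing edges. Khemakhem et al. (2020) allow a dependent base measure, provided the log-density ratios between environments are sums of univariate functions. In our setting the Markov network may be complete, and the ratios have no additive structure. Like those authors, we use the fact that an unknown log-Jacobian enters all environments as one common additive term.

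With paired observations, the equivariance of $\varphi$ is available from the start (Ahuja et al., 2022). Theorem 1 derives it from unpaired data. Shrestha and Fu (2024) identify a single translation map from several pairs of distributions that it must match. In our commuting case each map is seen on only one pair.

Our proof adapts three classical techniques. The first is dimension counting with polynomial perturbations, as in Sauer et al. (1991). The second is the use of a smallest set of least expansion, as in the isoperimetric method of Hamidoune (1996). The third is the level-set argument of Namioka (1964).

## 5 Conclusion

We showed that algebraic relations among transport maps determine them from their effect on a single generic density. As a result, latent shift and rescaling models are identifiable from $n+2$ unpaired environments, without independence, Gaussianity or linear mixing.

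The results concern population distributions. We give no estimator or convergence rate, and we do not decide whether a given density is exceptional. The exact threshold for the scale and location–scale models also remains open.

# Appendix

Appendix A proves the uniqueness theorem. Appendix B applies it to the latent variable models. Appendix C gives the lower bounds.

## A Identifiability of the transport maps

For a bijection $\psi$, write $\psi^*\mu=(\psi^{-1})_\#\mu$. Then $(\chi\psi)^*\mu=\psi^*(\chi^*\mu)$, and for a diffeomorphism,

$$\psi^*\mu=(\mu\circ\psi)\,|\det\nabla\psi|.$$

Let $E=\{1,g_1^{-1},\dots,g_m^{-1}\}$. Every competitor satisfies

$$T_h^*\mu=S_h^*\mu\qquad(h\in E). \tag{2}$$

We use two classical results.

- **Kemperman (1956).** Finite nonempty subsets $A,C$ of a torsion-free group satisfy $|AC|\ge|A|+|C|-1$. In particular, $|EC|\ge|C|+m$.
- **Følner (1955).** In an amenable group, for every finite set $A$ and every $\varepsilon>0$ there is a finite nonempty $C$ with $|AC|<(1+\varepsilon)|C|$.

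Fix a finite nonempty $C_0\subset\Gamma$ with $|EC_0|<(1+1/m)|C_0|$, and put $K=(m+1)|C_0|$.

### A.1 Lemmas

The first lemma is purely combinatorial. For $C\subset\Gamma$ and a set of points $U$, write $T_CU=\{T_gu:g\in C,\ u\in U\}$, and likewise $S_CU$.

**Lemma 1.** *Let $d$ be an integer with $1\le d\le m-1$. Let $T$ and $S$ be actions of $\Gamma$ on a set $\mathcal O$, with $T$ free. Let $\lambda$ be a function on $\mathcal O$ such that:*

*(i) $\lambda(T_hz)=\lambda(S_hz)$ for all $h\in E$ and $z\in\mathcal O$.*

*(ii) If $P\subset\mathcal O$ has $1\le|P|\le K$ and meets exactly $c$ orbits of $T$, then $|P|\le|\lambda(P)|+d(c-1)$.*

*Then $S=T$.*

*Proof.*

**Step 1: an extremal set.** For finite nonempty $C\subset\Gamma$, define

$$r(C)=\frac{|EC|-|C|-d}{|C|}.$$

The numerator is at least $1$ by Kemperman's inequality. On sets of size at most $|C_0|$, the function $r$ takes finitely many values. Let $r_*$ be the least of them, and let $C_*$ be a set of smallest size attaining it. Then

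$$|EC|\ge(1+r_*)|C|+d\qquad\text{for }1\le|C|\le|C_*|. \tag{3}$$

Equality holds for $C_*$, and the inequality is strict when $|C|<|C_*|$.

We have $r_*\le r(C_0)<1/m$ and $r_*|C_*|\ge1$. Therefore

$$|EC_*|-|C_*|=r_*|C_*|+d\le(d+1)\,r_*|C_*|<|C_*|.$$

Fix $h\in E$ and $z\in\mathcal O$. Both $C_*$ and $hC_*$ lie in $EC_*$, so they intersect. Right translation preserves $r$, so we may assume that $C_*$ contains both $1$ and $h$.

**Step 2: expansion under the competitor.** Let $U\subset\mathcal O$ have $1\le|U|\le|C_*|$ and meet $c$ orbits of $T$. Since $T$ is free, the part of $U$ in each orbit is a copy of a subset of $\Gamma$. Applying (3) to each part gives

$$|T_EU|\ge(1+r_*)|U|+dc,$$

with strict inequality if $c\ge2$.

The set $T_EU$ meets the same $c$ orbits and has at most $K$ points. By (i), $\lambda(T_EU)=\lambda(S_EU)$. Hence (ii) gives $|T_EU|\le|S_EU|+d(c-1)$. Combining the two bounds,

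$$|S_EU|\ge(1+r_*)|U|+d, \tag{4}$$

again strictly if $c\ge2$.

**Step 3: level sets.** For $y\in\mathcal O$, let

$$\alpha(y)=|\{g\in C_*:S_gz=y\}|,\qquad \beta(y)=|\{g\in EC_*:S_gz=y\}|.$$

Put $M=\max\alpha$ and $U_j=\{\alpha\ge j\}$ for $1\le j\le M$. Then $\sum_j|U_j|=|C_*|$.

For $k\in E$, left multiplication by $k$ shows that $\beta(S_ky)\ge\alpha(y)$. Thus $S_EU_j\subset\{\beta\ge j\}$. Using (4),

$$|EC_*|=\sum_y\beta(y)\ \ge\ \sum_{j=1}^M|S_EU_j|\ \ge\ (1+r_*)|C_*|+Md\ \ge\ |EC_*|.$$

So (4) is an equality for $U_1=S_{C_*}\{z\}$, and this set lies in one orbit of $T$.

**Conclusion.** The set $U_1$ contains $z$ and $S_hz$. Hence $P=\{T_hz,S_hz\}$ lies in one orbit of $T$. By (i), $|\lambda(P)|=1$, so (ii) gives $|P|=1$. Since $h$ and $z$ were arbitrary and $E$ generates $\Gamma$, we have $S=T$. ∎

The second lemma shows that a generic density supplies condition (ii). Two functions have the same *germ* at $z$ if they agree near $z$. The *$N$-jet* of a function at $z$ is the list of its derivatives of order at most $N$ there. It has $J_N=\binom{n+N}{n}$ entries.

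**Lemma 2.** *For generic $\mu$, there is a null set $\mathcal N\subset\mathbb R^n$ such that the following hold for all $c\ge1$ and $I\subset\{1,\dots,c\}\times\Gamma$ with $c\le|I|\le K$.*

*(a) Let $z\in\mathbb R^n$, and let $\chi_1=\mathrm{id},\chi_2,\dots,\chi_c$ be diffeomorphisms such that the points $T_g\chi_i(z)$, $(i,g)\in I$, are distinct. If the densities $(T_g\chi_i)^*\mu$, $(i,g)\in I$, have $v$ distinct germs at $z$, then*

$$|I|\le v+n(c-1).$$

*(b) Let $z_1\notin\mathcal N$ and $z_2,\dots,z_c\in\mathbb R^n$ be such that the points $T_gz_i$, $(i,g)\in I$, are distinct. Let $s_1,\dots,s_c>0$. If the numbers $s_i\,(T_g^*\mu)(z_i)$, $(i,g)\in I$, take $v$ distinct values, then*

$$|I|\le v+(n+1)(c-1).$$

*Proof.* Put $N=2Kn^2$ and $L_0=K(N+1)$. Let $\Theta$ be the space of polynomials of degree at most $L$, where $L\ge L_0$. Normalization does not affect either claim, so we replace $\mu_\theta$ by $e^{\ell_\theta}$, where

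$$\ell_\theta(z)=\log\mu_0(z)+e^{-|z|^2}\theta(z).$$

**Step 1: interpolation.** For distinct points $y_1,\dots,y_k$ with $k\le K$, the affine map sending $\theta$ to the $N$-jets of $\ell_\theta$ at these points is onto.

To see this, fix $i$. For each $j\ne i$, choose an affine function $b_j$ that vanishes at $y_j$ but not at $y_i$. Add $q\prod_{j\ne i}b_j^{N+1}$ to $\theta$, where $\deg q\le N$. This leaves the jets at the other points unchanged. It changes the jet at $y_i$ arbitrarily, because multiplication by a function that is nonzero at $y_i$ is invertible on jets.

**Step 2: patterns.** A *pattern* consists of $c$, $I$, $v$ and a surjection $\kappa:I\to\{1,\dots,v\}$, which records the germs or values that coincide. There are countably many patterns. It therefore suffices to treat one pattern that violates the claimed inequality.

**Step 3: part (a).** Suppose that $|I|\ge v+n(c-1)+1$ and that the pattern occurs, with germs $\rho_1,\dots,\rho_v$. For $(i,g)\in I$ and $\pi=T_g\chi_i$, we have

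$$\ell_\theta=\big(\log\rho_{\kappa(i,g)}-\log|\det\nabla\pi|\big)\circ\pi^{-1}\quad\text{near }\pi(z). \tag{5}$$

Let $\omega$ collect the point $z$, the $(N+1)$-jets of $\chi_2,\dots,\chi_c$ at $z$, and the $N$-jets of $\log\rho_1,\dots,\log\rho_v$ at $z$. Let $\Omega$ be the set of all such data for which the matrices $\nabla\chi_i(z)$ are invertible and the points $\pi(z)$ are distinct. It is an open subset of a Euclidean space, and

$$\dim\Omega=n+n(c-1)J_{N+1}+vJ_N.$$

The point $\pi(z)$ and the $N$-jet of the right side of (5) at that point are smooth functions of $\omega$. Taking $N$-jets in (5) therefore gives an equation $F(\omega,\theta)=0$, where $F:\Omega\times\Theta\to\mathbb R^{|I|J_N}$ is smooth. By Step 1, its derivative in $\theta$ is onto everywhere. So $F^{-1}(0)$ is empty or a manifold of dimension $\dim\Theta+\dim\Omega-|I|J_N$.

Now $J_{N+1}-J_N=nJ_N/(N+1)$ and $J_N\ge N+1>2n$. Hence

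$$\dim\Omega-|I|J_N\ \le\ n+\frac{n^2(c-1)}{N+1}J_N-J_N\ \le\ n-\frac{J_N}{2}\ <\ 0.$$

The manifold has dimension less than $\dim\Theta$, so its projection to $\Theta$ is null.

**Step 4: part (b).** Suppose that $|I|>v+(n+1)(c-1)$. Dividing by $s_1$, we may take $s_1=1$. If the pattern occurs, there are real numbers $t_1,\dots,t_v$ with

$$\ell_\theta(T_gz_i)+\log|\det\nabla T_g(z_i)|+\log s_i=t_{\kappa(i,g)}\qquad((i,g)\in I).$$

Fix $z_1$. The remaining unknowns $z_i$, $s_i$ and $t_k$ range over an open set of dimension $(n+1)(c-1)+v<|I|$. The derivative of these $|I|$ equations in $\theta$ is onto. As in Step 3, they have a solution only for a null set of $\theta$.

The set of pairs $(z_1,\theta)$ that admit a solution is a projection of a locally closed set. It is therefore $\sigma$-compact, and so measurable. By Fubini's theorem, for almost every $\theta$ its section in $z_1$ is null. Let $\mathcal N$ be the union of these sections over all violating patterns. ∎

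### A.2 Proof of Theorem 1

Fix $\mu$ satisfying Lemma 2, and let $S$ be a competitor. Let $\mathcal G$ be the countable group generated by all the maps $T_g$ and $S_g$. We apply Lemma 1 to the orbit $\mathcal O=\mathcal Gw$ of a suitable point $w$.

**Smooth competitors.** The fixed set of each $\psi\in\mathcal G$ is closed, so its boundary is nowhere dense. By Baire's theorem, the points $w$ that avoid all these boundaries are dense. Fix such a point. Two elements of $\mathcal G$ that agree at $w$ then agree near $w$, so we can define

$$\lambda(\psi w)=\text{the germ of }\psi^*\mu\text{ at }w.$$

If $T_g\psi w=\psi w$, then $T_g$ is the identity on an open set, and $g=1$ by assumption 2. Thus $T$ is free on $\mathcal O$. Condition (i) follows by applying $\psi^*$ to (2).

For condition (ii), let $P\subset\mathcal O$ have at most $K$ points and meet $c$ orbits of $T$. Choose representatives $\psi_1w,\dots,\psi_cw$ of these orbits. Each point of $P$ equals $T_g\psi_iw$ for a unique pair $(i,g)$. Let $I$ be the set of these pairs, and put $z=\psi_1w$ and $\chi_i=\psi_i\psi_1^{-1}$. Since

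$$(T_g\chi_i)^*\mu=(\psi_1^{-1})^*\,(T_g\psi_i)^*\mu,$$

these densities have exactly $|\lambda(P)|$ distinct germs at $z$. Lemma 2(a) gives (ii) with $d=n$.

As $m\ge n+1$, Lemma 1 gives $S_gw=T_gw$ for all $g$. Such points $w$ are dense, so $S=T$ by continuity.

**Measurable competitors.** The measures $\mu$ and $(S_{g_e})_\#\mu=P_e$ both have positive densities. Hence every element of $\mathcal G$ maps null sets to null sets. For $\psi\in\mathcal G$, fix positive finite densities $q_\psi$ and $j_\psi$ of the measures $B\mapsto\mu(\psi B)$ and $B\mapsto\mathrm{Leb}(\psi B)$.

Almost every $w$ satisfies the following countably many conditions, for all $\psi,\psi'\in\mathcal G$.

1. If $\psi w=\psi'w$, then $q_\psi(w)=q_{\psi'}(w)$. Indeed, the two measures agree on subsets of $\{\psi=\psi'\}$.
2. For $h\in E$, we have $q_{T_h\psi}(w)=q_{S_h\psi}(w)$, by (2).
3. For $g\in\Gamma$, we have $q_{T_g\psi}(w)=j_\psi(w)\,(T_g^*\mu)(\psi w)$, by change of variables.
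4. The point $\psi w$ lies neither in $\mathcal N$ nor in the fixed set of any $T_g$ with $g\ne1$.

Fix such a $w$ and set $\lambda(\psi w)=q_\psi(w)$. This is well defined by condition 1. Condition 2 gives (i), and condition 4 makes $T$ free on $\mathcal O$.

Given $P$, choose $\psi_i$ and $I$ as before. By conditions 3 and 4, Lemma 2(b) applies with $z_i=\psi_iw$ and $s_i=j_{\psi_i}(w)$. It gives (ii) with $d=n+1$. As $m\ge n+2$, Lemma 1 gives $S_gw=T_gw$ for all $g$. ∎

## B Identifiability of the latent variable models

We prove Theorem 2. Given a competing model, let $\varphi=f'^{-1}\circ f$ and $S_e=\varphi^{-1}g'_e\varphi$. Environment $0$ gives $\mu'=\varphi_\#\mu$. Environment $e$ then gives $(S_e)_\#\mu=(g_e)_\#\mu$.

**Step 1: equivariance.** We show that, for generic $\mu$,

$$\varphi\circ g_e=g'_e\circ\varphi\qquad(1\le e\le m). \tag{6}$$

This is the claim about counterfactual maps. An affine map other than the identity has a null fixed set, so assumption 2 of Theorem 1 holds in all three models.

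*Shift and scale.* A finitely generated subgroup of $\mathbb R^n$ of rank at most $n$ is either a lattice or contained in a proper subspace. So the dense group generated by the $a_e$, or by the $\log D_e$, has rank at least $n+1$. Each $g_e$ with $e\ge1$ differs from the identity, so it belongs to a set of $n+1$ of the maps that freely generate a copy of $\mathbb Z^{n+1}$. The corresponding $S_e$ commute and therefore define a competitor. Theorem 1(a) gives $S_e=g_e$. Only finitely many such sets are needed, so genericity is preserved.

*Location–scale.* Let $\Gamma$ be the group generated by the $g_e$. Its commutators are translations, so it is solvable. An element of finite order has a positive diagonal linear part of finite order. It is therefore a translation, and hence the identity. So $\Gamma$ is torsion-free and amenable.

The coefficients of any word in the $g_e$ are Laurent polynomials in the parameters, with integer coefficients and with only the scales inverted. By algebraic independence, a word that equals the identity at the true parameters equals the identity at all parameters. Thus the $g'_e$, and hence the $S_e$, satisfy every relation of $\Gamma$. Theorem 1(a) gives (6).

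For almost every choice of $m\ge n+2$ maps, the same argument with Theorem 1(b) gives (6) almost everywhere for Borel decoders. In the shift and scale models, such maps freely generate $\mathbb Z^m$.

**Step 2: shifts.** Define the closed subgroup

$$H=\{u\in\mathbb R^n:\nabla\varphi(z+u)=\nabla\varphi(z)\text{ for all }z\}.$$

If $\varphi$ conjugates translation by $u$ to a translation, then $u\in H$. By (6), $H$ contains every $a_e$. Hence $H=\mathbb R^n$, and $\varphi$ is affine.

**Step 3: scales.** The group generated by the $D_e$ is dense in the positive diagonal matrices. By (6), for each of its elements $D$, the map $D'=\varphi D\varphi^{-1}$ is linear and diagonal.

Choose $D$ with no diagonal entry equal to $1$. Then $\varphi(0)$ is the only fixed point of $D'$, so $\varphi(0)=0$. Let $A=\nabla\varphi(0)$. Differentiating at $0$ gives $D'=ADA^{-1}$ for every $D$ in the group.

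The map $\chi=A^{-1}\varphi$ therefore commutes with the group. By continuity it commutes with every positive diagonal matrix. In particular, $\chi(z)=\chi(tz)/t$ for $t>0$. Letting $t\to0$ gives $\chi(z)=z$, so $\varphi=A$.

Finally, choose $D$ with distinct diagonal entries. The columns of $A$ are eigenvectors of the diagonal matrix $ADA^{-1}$, whose eigenvalues are distinct. So $A$ is a scaled permutation.

**Step 4: locations and scales.** The commutator $g_1g_2(g_2g_1)^{-1}$ is translation by

$$u=(D_1-\mathrm{Id})a_2-(D_2-\mathrm{Id})a_1.$$

By algebraic independence, no entry of $u$ is zero. Conjugating by an element of $\Gamma$ with linear part $D$ gives translation by $Du$. The same words in the $g'_e$ are also translations, so $Du\in H$ by (6).

These matrices $D$ are dense in the positive diagonal matrices. The closed subgroup $H$ thus contains an open orthant and equals $\mathbb R^n$. So $\varphi$ is affine. Its linear part conjugates each such $D$ to a diagonal matrix, and is a scaled permutation as in Step 3.

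**Step 5: almost every design qualifies.** For almost every choice of $n+1$ vectors in $\mathbb R^n$, the first $n$ form a basis, and the coordinates of the last in that basis are, together with $1$, linearly independent over $\mathbb Q$. By Kronecker's theorem, the vectors generate a dense subgroup. Algebraic independence fails only on a countable union of null sets. ∎

## C Lower bounds

Two of the constructions below use measure-preserving maps, the classical source of ambiguity in nonlinear ICA (Hyvärinen and Pajunen, 1999).

### C.1 Proof of Theorem 3

**Part 1.** A proper closed subgroup of $\mathbb R^n$ is annihilated by a nontrivial character. So there is $k\ne0$ with $k\cdot a_e\in\mathbb Z$ for all $e$. Put

$$\varphi(z)=z+\varepsilon\,k\sin(2\pi k\cdot z),\qquad 0<2\pi\varepsilon|k|^2<1.$$

This is the identity plus a smooth contraction, so it is a diffeomorphism. It is not affine, and it commutes with every shift $g_e$. The model with decoder $f\circ\varphi^{-1}$, base $\varphi_\#\mu$ and the same shifts gives the same observed laws. At most $n$ vectors never generate a dense subgroup, as noted in Appendix B.

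**Part 2.** Let $P_e=(g_e)_\#\mu$ and $R=(\log(P_e/P_0))_{e=1}^m$. On some open set, $R$ has constant rank, which is at most $n-2$. So there are local coordinates $y$ in which $R$ depends only on $y_3,\dots,y_n$.

Let $p$ be the density of $P_0$ in these coordinates, and let $b\ne0$ be a smooth function with compact support in the chart. The vector field

$$V=p^{-1}(\partial_2b,\,-\partial_1b,\,0,\dots,0)$$

is nonzero, satisfies $\operatorname{div}(pV)=0$, and annihilates $R$. Its flow preserves $P_0$ and $R$, and hence every $P_e$. For a small positive time, the flow map $\varphi$ differs from the identity only on a nonempty bounded set, so it is not affine. Replacing $f$ by $f\circ\varphi^{-1}$ leaves all observed laws unchanged. ∎

### C.2 Proof of Proposition 1

Let $T_1$ be translation by $(10,0,\dots,0)$. It suffices to find a diffeomorphism $\varphi\ne\mathrm{id}$ that preserves $P_0,\dots,P_{n-1}$. Then $S_1=T_1\varphi$ sends $P_e$ to $P_{e+1}$ for $e<n$, so its powers form a competitor.

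For $n=1$, take $\varphi=G^{-1}\circ(1-G)$, where $G$ is the distribution function of $\mu_\theta$.

For $n\ge2$, let $B$ be the ball of radius $3$ about the origin, and put $R=(\log(P_e/P_0))_{e=1}^{n-1}$. The translates of $\overline B$ under $T$ are disjoint. We can therefore choose $\mu_0$ so that, at $\theta=0$,

$$R(z)=(z_1^2+z_2^2-1,\ z_3,\dots,z_n)\qquad\text{on }\overline B.$$

This map is bounded away from zero on $\partial B$. At $z^\circ=(1,0,\dots,0)$ it vanishes and has rank $n-1$. Hence there is $\delta>0$ such that, for all small $\theta$, we have $|R|>2\delta$ on $\partial B$, $|R(z^\circ)|<\delta/2$, and $\nabla R(z^\circ)$ has rank $n-1$.

Choose a smooth function $b$ on $\mathbb R^{n-1}$ that equals $1$ on the ball of radius $\delta/2$ and vanishes outside the ball of radius $\delta$. Define a vector field $V$ on $B$ by

$$\iota_V(P_0\,dz)=b(R)\,dR_1\wedge\dots\wedge dR_{n-1},$$

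and extend it by zero. It is smooth, compactly supported, and nonzero at $z^\circ$.

The form on the right is closed, so the flow of $V$ preserves $P_0$. Its wedge product with each $dR_e$ is zero, so the flow also preserves $R$. The flow map for a small positive time is the required $\varphi$. ∎
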